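# The Exact Coupling Margin Needed for Plug-and-Play Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much coupling strength is lost, in the worst case, by plug-and-play design. We consider networks of stabilizable linear subsystems with symmetric polytopic constraints and at most $\Delta$ neighbors each. We assume that some centralized controller keeps the constraints from the state constraint set shrunk by a factor $\kappa$, even when couplings are delayed and multiplied by time-varying gains of modulus at most $\lambda$. A plug-and-play scheme is a deterministic rule that acts within a bounded distance of a new subsystem and retunes controllers at most $r$ links upstream of it. We prove that a scheme that accepts and stabilizes all these networks, with a uniform safe region, exists for $\lambda>\lambda_r$ and does not exist for $\lambda<\lambda_r$. Here $\lambda_r$ is the positive root of an explicit polynomial. One has $\lambda_0=\kappa$, so the known robust invariance test is worst-case optimal among schemes that retune only successors. One upstream link lowers the threshold to at most $\sqrt{\kappa\Delta}$, and no radius lowers it below $\kappa\Delta/(\kappa+\Delta-1)$. The upper bound is achieved by decentralized model predictive control. The lower bound holds for nonlinear dynamic controllers, on trees of identical subsystems.

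## 1 Introduction

Plug-and-Play (P&P) control [Sto09] requires that subsystems can join a plant without a redesign of the whole control system. For constrained linear systems, Riverso, Farina and Ferrari-Trecate [RFF13] achieved this with tube-based Model Predictive Control (MPC). Each controller is made robust to all admissible states of its neighbors, so that a plug-in triggers the retuning of successors only. In [RFF14] their small-gain test is replaced by the existence of Robust Control Invariant (RCI) sets. Both papers regard some conservatism as unavoidable, and neither quantifies it.

Later methods reduce conservatism by using more resources. Examples are on-line distributed optimization [ZPR+13], the on-line exchange of contracts [LKF15], and the network-wide synthesis of separable invariant sets [NO15, GSB20]. Confining updates to the vicinity of the change remains the defining requirement in recent work [SMF26]. Limits of design with local model information are known for quadratic costs [LD10, FLJ13], and [PL26] studies the conservatism that limited information induces in stability certificates. To our knowledge, no earlier result gives the coupling strength that the best P&P scheme can accept.

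In this paper we compute its worst-case value relative to centralized control that is robust to link gains and delays. We cover deterministic schemes of bounded range that guarantee a uniform safe region, and we obtain three conclusions.

1. If retuning proceeds only downstream, the loss equals the overshoot $\kappa$ allowed to the centralized controller. The RCI condition of [RFF14] attains this value. Neither a larger range nor more general local controllers improve it.
2. If retuning may proceed $r$ links *upstream*, the loss drops to an explicit value $\lambda_r\le(\kappa\Delta^r)^{1/(r+1)}$. We give a decentralized MPC scheme for every margin above this value.
3. No scheme with upstream radius $r$ works for a margin below $\lambda_r$.

Several tools come from other fields. Averaging overlapping local solutions, and matching the result by a lower bound on graphs of large girth, is the method of Floréen et al. [FHKS08] for max-min linear programs; see also [Lin92]. Scheduling sequential local operations by color classes is standard in distributed computing [GKM17]. Our benchmark is a constrained form of connective stability [Šil78]. Its reduction to product sets is an auxiliary step, analogous to the converse theorem for asynchronous iterations [CM69]. The contributions of the paper are the threshold, the scheme and the matching networks.

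Section 2 introduces the model and states the main result. Sections 3 and 4 describe the controllers and their P&P operations. Section 5 contains the lower bound, Section 6 an example and Section 7 some conclusions. Proofs are collected in the Appendices.

**Notation.** We write $a:b=\{a,\dots,b\}$. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$, and an empty Minkowski sum is $\{0\}$. An *S-set* is a nonempty compact convex set that is symmetric about the origin. The *S-hull* of a bounded set is the smallest S-set containing it. The gauge of $\mathbb Z$ is $\|\cdot\|_{\mathbb Z}$. Words are concatenated by juxtaposition. Distances, trees and girth in a directed graph refer to the underlying undirected graph.

## 2 Plug-and-play schemes and coupling margins

A *network* is a finite family of named subsystems

$$
\Sigma_{[i]}:\quad x_{[i]}^+=A_{ii}x_{[i]}+B_iu_{[i]}+\sum_{j\in\mathcal N_i}A_{ij}x_{[j]},\qquad i\in\mathcal M, \tag{1}
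$$

with constraints $x_{[i]}\in\mathbb X_i$ and $u_{[i]}\in\mathbb U_i$. For each *neighbor* $j\in\mathcal N_i\subseteq\mathcal M\setminus\{i\}$ there is a *link* $j\to i$, and $i$ is a *successor* of $j$. A *subnetwork* is obtained by deleting subsystems. We set $\mathbb X=\prod_i\mathbb X_i$, $\mathbb U=\prod_i\mathbb U_i$ and $\mathbb W_i=\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb X_j$. Throughout, $\kappa\ge1$ and $\lambda>0$ are real, while $\Delta\ge1$ and $r\ge0$ are integers.

**Assumption 1.** The sets $\mathbb X_i$ and $\mathbb U_i$ are polytopic S-sets with nonempty interior, the pairs $(A_{ii},B_i)$ are stabilizable, and $|\mathcal N_i|\le\Delta$. ∎

The constraint guarantee of [RFF13] uses only the fact that the coupling term lies in $\mathbb W_i$. It therefore survives when links are attenuated, reversed in sign or delayed. We compare P&P schemes with all controllers that give a guarantee of this kind.

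**Definition 1.** The class $\mathfrak N(\kappa,\Delta,\lambda)$ consists of the networks that verify Assumption 1 and have the following property. There is a deterministic causal centralized state feedback, possibly nonlinear and dynamic, under which

$$
x_{[i]}(t+1)=A_{ii}x_{[i]}(t)+B_iu_{[i]}(t)+\sum_{j\in\mathcal N_i}e_{ij}(t)A_{ij}x_{[j]}(t-d_{ij}(t)) \tag{2}
$$

gives $\mathbf x(t)\in\mathbb X$ and $\mathbf u(t)\in\mathbb U$ for all $t\ge0$. This must hold for all gains $|e_{ij}(t)|\le\lambda$, all integer delays $d_{ij}(t)\ge0$, and all pasts $\mathbf x(s)\in\kappa^{-1}\mathbb X$, $s\le0$. ∎

We call $\kappa$ the *overshoot* and $\lambda$ the *margin*. A design method that needs margin $\lambda$ handles a fraction $1/\lambda$ of the coupling that robust centralized control can handle.

A *local controller* $\mathcal C_{[i]}$ is any deterministic causal map from the state trajectories of $i$ and its neighbors to $u_{[i]}$. Networks are assembled off-line, one subsystem at a time. Each subsystem arrives with its links to and from those already present.

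**Definition 2.** A *P&P scheme* with *range* $R<\infty$ and *upstream radius* $r$ is a deterministic rule, executed when a subsystem $v$ asks to be plugged in, with the following properties.

1. Its only input is $v$ and the subnetwork within distance $R$ of $v$. This includes names, models, links, controllers and any data stored there by earlier executions.
2. It either rejects $v$, or gives $v$ a local controller and rewrites controllers and stored data in that subnetwork.
3. It changes $\mathcal C_{[i]}$ only if some walk from $v$ to $i$ crosses at most $r$ links against their direction. ∎

The schemes of [RFF13, RFF14] have $R=2$ and $r=0$.

**Definition 3.** A scheme *serves* a class of networks if there is $\varepsilon>0$ such that, for every network in the class and every order of assembly:

- all requests are accepted;
- the origin of the final closed-loop system (1) is asymptotically stable;
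- the constraints hold at all times whenever $\mathbf x(0)\in\varepsilon\mathbb X$. ∎

Note that Definition 3 involves only the nominal plant (1). Let $f_\lambda(c)=\lambda(c+\Delta-1)/\Delta$, and denote its $(r+1)$-th iterate at $1$ by

$$
\Phi_r(\lambda)=f_\lambda^{r+1}(1)=\Delta\Big(\frac\lambda\Delta\Big)^{r+1}+(\Delta-1)\sum_{s=1}^{r}\Big(\frac\lambda\Delta\Big)^{s}. \tag{3}
$$

This function is strictly increasing and $\Phi_r(1)=1$. Hence there is a unique $\lambda_r\ge1$ with $\Phi_r(\lambda_r)=\kappa$. The next Theorem, established in Sections 3–5, is our main result.

**Theorem 1.**

(i) If $\lambda>\lambda_r$, then $\mathfrak N(\kappa,\Delta,\lambda)$ is served by a scheme with upstream radius $r$ and range $4r+2$, whose controllers are static and decentralized.

(ii) If $\lambda<\lambda_r$, then no scheme with upstream radius $r$ serves $\mathfrak N(\kappa,\Delta,\lambda)$, whatever its finite range. ∎

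From (3) one has

$$
\lambda_0=\kappa,\qquad \lambda_1(\lambda_1+\Delta-1)=\kappa\Delta,\qquad \lambda_r\le(\kappa\Delta^r)^{1/(r+1)},
$$

and the last bound is an equality for $\Delta=1$. Moreover, $\lambda_r$ decreases to

$$
\lambda_\infty=\frac{\kappa\Delta}{\kappa+\Delta-1}.
$$

Indeed, $\kappa$ is a fixed point of $f_{\lambda_\infty}$, whereas $f_\lambda(c)>c$ on $[1,\kappa]$ for $\lambda>\lambda_\infty$. For instance, $\kappa=100$ and $\Delta=2$ give $\lambda_0=100$, $\lambda_1\approx13.65$, $\lambda_2\approx6.96$ and $\lambda_\infty\approx1.98$.

The delays in Definition 1 can be replaced by a decay rate, at the cost of a constant factor. For $\mu\in(0,1)$, define $\mathfrak N_\mu(\kappa,\Delta,\lambda)$ as in Definition 1, but with all delays equal to zero and with the requirements $\mathbf x(t)\in\mu^t\mathbb X$ and $\mathbf u(t)\in\mu^t\mathbb U$.

**Proposition 1.** The class $\mathfrak N_\mu(\kappa,\Delta,\lambda)$ is served by a scheme with upstream radius $r$ if $\lambda>\frac{2\mu}{1-\mu}\lambda_r$, and by no such scheme if $\lambda<\mu^2\lambda_r$. ∎

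The proof is in Appendix D.

## 3 Decentralized synthesis with upstream retuning

In this Section $\kappa$, $\Delta$, $r$ and $\lambda>\lambda_r$ are design parameters. For $o\in\mathcal M$, let $\mathcal D_o$ be the set of subsystems reached from $o$ by a directed path with at most $r$ links, including $o$ itself. Each subsystem $o$ makes a plan for $\mathcal D_o$.

**Problem $\mathcal P_o$.** Find S-sets $\mathbb Q_i^o\subseteq\mathbb X_i$, $i\in\mathcal D_o$, such that $\mathbb Q_i^o$ is RCI for the disturbance set $\frac\lambda\kappa\mathbb W_i$, and also for each of the disturbance sets

$$
\lambda A_{ij}\mathbb Q_j^o\oplus\frac\lambda\kappa\bigoplus_{l\in\mathcal N_i\setminus\{j\}}A_{il}\mathbb X_l,\qquad j\in\mathcal N_i\cap\mathcal D_o. \tag{4}
$$

∎

Here a subset $\mathbb Q$ of $\mathbb X_i$ is *RCI for* $\mathbb W$ if every $x\in\mathbb Q$ admits $u\in\mathbb U_i$ with $A_{ii}x+B_iu+\mathbb W\subseteq\mathbb Q$. The problems $\mathcal P_o$ are independent, and their solutions need not agree on overlaps. For $r=0$, Problem $\mathcal P_o$ is the RCI condition of [RFF14] with the slack factor $\lambda/\kappa>1$.

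Each subsystem also needs an S-set $\mathbb K_i$ and a scalar $\mu_i\in(0,1)$ such that

$$
\tfrac1{2\kappa}\mathbb X_i\subseteq\mathbb K_i\subseteq\mathbb X_i,\qquad \forall x\in\mathbb K_i\ \ \exists u\in\mathbb U_i:\ A_{ii}x+B_iu\in\mu_i\mathbb K_i. \tag{5}
$$

Next we combine the plans. Let the list $\nu_i(1),\dots,\nu_i(\Delta)$ contain each neighbor of $i$ once, with all remaining entries equal to $i$. A word $\omega$ over the alphabet $1:\Delta$ leads upstream from $i$ to the subsystem $o(i,\omega)$ defined by

$$
o(i,\emptyset)=i,\qquad o(i,n\omega)=o(\nu_i(n),\omega).
$$

If $|\omega|\le r$, then $i\in\mathcal D_{o(i,\omega)}$. Define the positive constants

$$
b=\frac\Delta\lambda,\qquad \delta=b^r\Big(\frac{\Phi_r(\lambda)}\kappa-1\Big),\qquad T=\delta+\sum_{s=0}^rb^s,\qquad \varepsilon=\frac{\delta}{2\kappa T}, \tag{6}
$$

and the sets

$$
\begin{aligned}
\mathbb Y_i^s&=\bigoplus_{|\omega|=s}\lambda^{-s}\,\mathbb Q_i^{o(i,\omega)},\qquad s\in0:r,\\
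\mathbb Z_i&=\frac1T\Big(\delta\mathbb K_i\oplus\bigoplus_{s=0}^{r}\mathbb Y_i^s\Big),\\
\hat{\mathbb W}_i&=\frac1T\bigoplus_{j\in\mathcal N_i}A_{ij}\Big((\delta+b^r)\mathbb X_j\oplus\bigoplus_{s=0}^{r-1}\mathbb Y_j^s\Big).
\end{aligned} \tag{7}
$$

The weights have a simple meaning. A signal follows the plan of one subsystem for $r$ links and is attenuated by the margin $\lambda$ at each link. It is then treated as an unknown point of a scaled constraint set. Only this last step costs a factor $\kappa$, so that factor is paid once every $r+1$ links.

Set $\rho_i=1-\varepsilon(1-\mu_i)$ and $\mathbb G_i=\rho_i\mathbb Z_i\ominus\hat{\mathbb W}_i$. Fix any horizon $N_i\ge1$ and any continuous cost $J_i$. The controller $\mathcal C_{[i]}$ applies the first input of a minimizer of

$$
\begin{aligned}
\min\ \ &J_i\big(\hat x(0:N_i),u(0:N_i-1)\big)\\
\text{s.t. }\ &\hat x(0)=x_{[i]},\qquad \hat x(1)\in\|x_{[i]}\|_{\mathbb Z_i}\mathbb G_i,\\
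&\hat x(k+1)=A_{ii}\hat x(k)+B_iu(k)\in\mathbb Z_i,\quad u(k)\in\mathbb U_i,\quad k\in0:N_i-1.
\end{aligned} \tag{8}
$$

This is an MPC law with a contraction constraint, in the spirit of [Bla94, KM00]. It measures only $x_{[i]}$.

**Theorem 2.** Let Assumption 1 hold and let $\lambda>\lambda_r$. Suppose that all problems $\mathcal P_o$ are solved and that (5) holds for all $i$. Then

(i) $\varepsilon\mathbb X_i\subseteq\mathbb Z_i\subseteq\mathbb X_i$ and $\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb Z_j\subseteq\hat{\mathbb W}_i$;

(ii) problem (8) is feasible for all $x_{[i]}\in\mathbb Z_i$;

(iii) the origin of the closed-loop system is exponentially stable, and from every $\mathbf x(0)\in\prod_i\mathbb Z_i$ the state converges to it with all constraints fulfilled. ∎

The proof is in Appendix A. Algorithm 1 summarizes the design. All choices in it are made by fixed rules from the data on which they depend, so different subsystems obtain the same solution of a given $\mathcal P_o$.

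> **Algorithm 1.** Design of $\mathcal C_{[i]}$
>
> **Input:** the subnetwork within distance $2r+1$ of $i$.
>
> **Output:** the controller (8).
>
> 1. Solve $\mathcal P_o$ for all $o$ with $i\in\mathcal D_o$, and find $\mathbb K_i$ and $\mu_i$ verifying (5). If this is impossible, **stop**.
> 2. Compute $\mathbb Z_i$ and $\hat{\mathbb W}_i$ from (7), and then $\mathbb G_i$.
> 3. Choose $N_i$ and $J_i$.

The next Proposition, proved in Appendix B, connects Algorithm 1 with the centralized benchmark.

**Proposition 2.** On any subnetwork of a network in $\mathfrak N(\kappa,\Delta,\lambda)$, Algorithm 1 does not stop in step 1. ∎

## 4 Plug-and-play operations

### 4.1 Plugging in

Let $v$ be the new subsystem, and let $\mathcal A$ consist of $v$ and its successors. The sets $\mathcal D_o$ below refer to the enlarged network.

The list $\nu_o$ changes only for $o\in\mathcal A$, and Problem $\mathcal P_o$ changes only if $\mathcal D_o$ meets $\mathcal A$. The controller $\mathcal C_{[i]}$ depends only on the lists and problems of those $o$ with $i\in\mathcal D_o$. We therefore run Algorithm 1 for

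$$
i\in\bigcup\{\mathcal D_o:\ \mathcal D_o\cap\mathcal A\neq\emptyset\}, \tag{9}
$$

and reject $v$ if one of these runs stops.

Each $i$ in (9) is reached from $v$ by at most one forward step, then at most $r$ backward steps, and then at most $r$ forward steps. Hence the scheme has upstream radius $r$ and range $(2r+1)+(2r+1)=4r+2$.

After each accepted request, all controllers coincide with those that Algorithm 1 produces for the current network. The constant $\varepsilon$ in (6) depends only on $\kappa$, $\Delta$, $\lambda$ and $r$. Therefore Theorem 2 and Proposition 2 prove Theorem 1-(i).

### 4.2 Unplugging

Removing a subsystem deletes terms from the left-hand side of $\bigoplus_jA_{ij}\mathbb Z_j\subseteq\hat{\mathbb W}_i$. The inclusion persists, and so does the proof of Theorem 2-(iii). As in [RFF13], stability and constraint satisfaction are kept without retuning.

If further plug-ins are expected, one reruns Algorithm 1 on the remaining members of the set (9) of the removed subsystem. These runs cannot stop, because the old solutions restrict to solutions of the new problems.

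## 5 A matching lower bound

Fix $\lambda<\lambda_r$ and an integer $D\ge2$ such that

$$
\theta=(1-1/D)^2>\lambda/\lambda_r. \tag{10}
$$

Words in this Section are over the alphabet $1:D$.

In a *layered network*, every subsystem has a level $k\ge0$ and at most $\Delta$ neighbors, all of level $k-1$. The links $j\to i$ that leave a subsystem $j$ carry distinct *ports* $\ell_{ij}\in1:D$. There is also a sequence of *keys* $\sigma_1,\sigma_2,\ldots\in1:D$.

All subsystems are identical. The state has entries $p(\tau)$ and $y(\ell,\omega)$, where $\tau$ is a word of length $r$, $\omega$ is a word of length $r+1$, and $\ell\in1:D$. The input is indexed like $y$, and all constraint sets are unit cubes. A subsystem $i$ of level $k$ obeys

$$
\begin{aligned}
p_i^+(\tau)&=\frac{\lambda_r}{\lambda\Delta}\sum_{j\in\mathcal N_i}y_j(\ell_{ij},\sigma_k\tau),\\
y_i^+(\ell,\tau q)&=\theta\,p_i(\tau)+u_i(\ell,\tau q)-\frac1{D^2}\sum_{\ell',q'\in1:D}u_i(\ell',\tau q'),\qquad q\in1:D.
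\end{aligned} \tag{11}
$$

The input can redistribute the signal $p_i(\tau)$ among the pairs $(\ell,q)$, but it cannot change the mean. A good controller silences one port and one letter $q$. The right port depends on the global shape of the network. The right letter is $\sigma_{k+r+1}$, which is revealed only when the controller can no longer be retuned.

**Theorem 3.** Let $\lambda<\lambda_r$ and let (10) hold.

(i) Every layered network that is a forest belongs to $\mathfrak N(\kappa,\Delta,\lambda)$. The controller in Definition 1 can be taken static, linear and decentralized.

(ii) For every scheme with upstream radius $r$ and every $\varepsilon>0$, there are a layered tree and an order of assembly on which the scheme fails. That is, it rejects a request, or the final closed-loop system violates a state constraint from some $\mathbf x(0)\in\varepsilon\mathbb X$. ∎

Theorem 3 is proved in Appendix C and implies Theorem 1-(ii). The networks use one subsystem model and at most $D^2$ coupling matrices, independent of the scheme and of $\varepsilon$. By part (i), the threshold is unchanged if Definition 1 allows only linear decentralized feedback. The loss is therefore caused by P&P design, and not by the decentralized structure of the controller.

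## 6 Example: a ring of amplifiers

In this Section we show, with at most three states per subsystem, that the obstruction can also cause instability.

All constraint sets are unit cubes. Each subsystem has a state component $y\in\mathbb R^2$ and at most one neighbor $j$. From it the subsystem receives $w=\lambda^{-1}\Pi y_j$, where $\Pi$ either keeps or swaps the two channels. There are two models:

$$
\text{relay: }\ y^+=w,\qquad\qquad \text{amplifier: }\ p^+=w_1,\quad y^+=\big(\tfrac\kappa2p+u,\ \tfrac\kappa2p-u\big).
$$

Every directed chain or ring of these subsystems belongs to $\mathfrak N(\kappa,1,\lambda)$. Indeed, each amplifier can use $u=\pm\frac\kappa2p$ to cancel the channel that reaches the next amplifier. Under (2), all states $p$ and all channels leading to them stay below $1/\kappa$ in modulus, and the other channels stay below $1$.

**Proposition 3.** Let $\lambda<(\kappa/2)^{1/(r+1)}$. Consider a scheme with upstream radius $r$ whose controllers are static, decentralized and linear near the origin. On some chain or ring, it rejects a request or produces a closed-loop system whose origin is not asymptotically stable. ∎

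The proof is in Appendix E. The controllers of [RFF13] are of this type. With zero tube gains, their small-gain index is at most $(1+\kappa/2)/\lambda$, and their input condition holds trivially. For $\kappa=200$ we obtain the following values.

| Design | Outcome on chains and rings |
|---|---|
| Test of [RFF13] | passed by all for $\lambda>101$ |
| Any scheme as in Proposition 3 with $r=0$ | fails on some for $\lambda<100$ |
| Algorithm 1 with $r=1$ | serves all for $\lambda>14.15$ |
| Algorithm 1 with $r=2$ | serves all for $\lambda>5.85$ |

On this family, the test of [RFF13] is within one percent of the best possible for its controller type and retuning rule. Retuning one predecessor admits couplings seven times stronger.

## 7 Conclusions

We determined the worst-case coupling margin that deterministic P&P schemes of bounded range need in order to guarantee a uniform safe region. It depends on the overshoot, the number of neighbors and the upstream radius. It does not improve when the range is increased beyond $4r+2$.

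The boundary case $\lambda=\lambda_r$ is not settled, and we make no claim on the cost of solving $\mathcal P_o$. The lower bound uses one-way links. Its state dimension and number of successors grow as $\lambda$ approaches $\lambda_r$. Smaller thresholds may therefore hold in a fixed dimension or for special physical structures.

## Appendix A. Proof of Theorem 2

### A.1 Proof of (i)

There are $\Delta^s$ words of length $s$, so $\mathbb Y_i^s\subseteq b^s\mathbb X_i$. Together with (5) and (6), this gives $\varepsilon\mathbb X_i\subseteq\mathbb Z_i\subseteq\mathbb X_i$. It also gives $\delta\mathbb K_j\oplus\mathbb Y_j^r\subseteq(\delta+b^r)\mathbb X_j$, which proves the last inclusion.

### A.2 Proof of (ii)

Fix $i$. For $j\in\mathcal N_i$ and $|\omega|\le r$, define

$$
\mathbb E_j(\omega)=\begin{cases}\mathbb Q_j^{o(j,\omega')}&\text{if }\omega=n\omega'\text{ with }\nu_i(n)=j,\\ \kappa^{-1}\mathbb X_j&\text{otherwise.}\end{cases}
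$$

For each $\omega$ the first case occurs for at most one $j$, and then $o(j,\omega')=o(i,\omega)$. By Problem $\mathcal P_{o(i,\omega)}$, the set $\mathbb Q_i^{o(i,\omega)}$ is therefore RCI for

$$
\mathbb W(\omega)=\lambda\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb E_j(\omega).
$$

For fixed $j$, consider $\bigoplus_{|\omega|\le r}\lambda^{1-|\omega|}\mathbb E_j(\omega)$. The words in the first case contribute $\bigoplus_{s=0}^{r-1}\mathbb Y_j^s$. The remaining words are the empty word and $(\Delta-1)\Delta^{s-1}$ words of each length $s\in1:r$. They contribute $\kappa^{-1}\mathbb X_j$ with total weight

$$
\lambda+(\Delta-1)\sum_{s=0}^{r-1}b^s=b^r\Phi_r(\lambda)=\kappa(\delta+b^r).
$$

Consequently,

$$
\frac1T\bigoplus_{|\omega|\le r}\lambda^{-|\omega|}\mathbb W(\omega)=\hat{\mathbb W}_i. \tag{12}
$$

By (7), any $x\in\mathbb Z_i$ is a convex combination of a point of $\mathbb K_i$ and points of the sets $\mathbb Q_i^{o(i,\omega)}$, with weights $\delta/T$ and $\lambda^{-|\omega|}/T$. Let $u\in\mathbb U_i$ be the same combination of the inputs provided by (5) and by the RCI properties. From (12),

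$$
A_{ii}x+B_iu+\hat{\mathbb W}_i\subseteq\mathbb Z_i',\qquad \mathbb Z_i'=\frac1T\Big(\delta\mu_i\mathbb K_i\oplus\bigoplus_{s=0}^r\mathbb Y_i^s\Big).
$$

Since $\frac\delta T\mathbb K_i\supseteq\varepsilon\mathbb X_i\supseteq\varepsilon\mathbb Z_i$, one has $\mathbb Z_i'\oplus\varepsilon(1-\mu_i)\mathbb Z_i\subseteq\mathbb Z_i$. Subtracting support functions gives $\mathbb Z_i'\subseteq\rho_i\mathbb Z_i$. Thus every $x\in\mathbb Z_i$ can be steered into $\mathbb G_i$ by an admissible input. In particular, $\mathbb G_i$ is nonempty, and so it is an S-set contained in $\mathbb Z_i$.

By scaling, a point with $\|x\|_{\mathbb Z_i}=\beta\le1$ can be steered into $\beta\mathbb G_i\subseteq\mathbb Z_i$. Repeating this step gives a feasible sequence for (8).

### A.3 Proof of (iii)

Let $V(\mathbf x)=\max_i\|x_{[i]}\|_{\mathbb Z_i}\le1$. By (8) and part (i),

$$
x_{[i]}^+\in V(\mathbf x)\,\mathbb G_i\oplus V(\mathbf x)\,\hat{\mathbb W}_i\subseteq V(\mathbf x)\,\rho_i\mathbb Z_i.
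$$

Hence $V(\mathbf x^+)\le(\max_i\rho_i)V(\mathbf x)$. Since $V$ is a norm and $\max_i\rho_i<1$, all claims follow. ∎

## Appendix B. Proof of Proposition 2

Fix a network in the class and a controller as in Definition 1.

**The sets $\mathbb K_i$.** Let $\mathbb I_i$ be the S-hull of all states $x_{[i]}(t)$, $t\ge0$, obtained from admissible pasts with all gains equal to zero. Then $\kappa^{-1}\mathbb X_i\subseteq\mathbb I_i\subseteq\mathbb X_i$, and $\mathbb I_i$ is RCI for $\{0\}$.

By stabilizability, there is a small ellipsoid $\mathbb O_i\subseteq\mathbb X_i$ that admissible inputs steer into $\gamma\mathbb O_i$ for some $\gamma<1$. The set $\mathbb K_i=\frac12(\mathbb I_i\oplus\mathbb O_i)$ can then be steered into $\frac12(\mathbb I_i\oplus\gamma\mathbb O_i)$. This is a compact subset of the interior of $\mathbb K_i$, so (5) holds.

**The problems $\mathcal P_o$.** It suffices to find S-sets such that

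$$
\mathbb Q_i\cup\kappa^{-1}\mathbb X_i\subseteq\mathbb H_i\subseteq\mathbb X_i,\qquad \mathbb Q_i\text{ is RCI for }\lambda\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb H_j. \tag{13}
$$

Then $\mathbb Q_i^o=\mathbb Q_i$ solves every $\mathcal P_o$ in every subnetwork.

Fix a past that runs periodically through the vertices of $\kappa^{-1}\mathbb X$. A *history* $\pi$ is this past followed by finitely many closed-loop steps of (2). Define two sets:

- $\mathbb H_i(\pi)$ is the S-hull of the values of $x_{[i]}$ along $\pi$;
- $\mathbb Q_i(\pi)$ is the S-hull of the last values of $x_{[i]}$ in all histories that extend $\pi$. We call these last values *generators*.

Let $z$ be a generator, and let $u\in\mathbb U_i$ be the input that the controller applies at the end of the corresponding history. By choosing delays and gains $\pm\lambda$, we can make the next state equal to $A_{ii}z+B_iu+\lambda\sum_jA_{ij}\xi_j$, where each $\xi_j$ is any value of $\pm x_{[j]}$ along $\pi$. All these states are generators. By convexity,

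$$
A_{ii}z+B_iu+\lambda\bigoplus_jA_{ij}\mathbb H_j(\pi)\subseteq\mathbb Q_i(\pi).
$$

The points $z$ that admit such an input form a closed convex symmetric set. Hence $\mathbb Q_i(\pi)$ is RCI for $\lambda\bigoplus_jA_{ij}\mathbb H_j(\pi)$.

Choose histories $\pi_n$ along which $\sum_i\operatorname{vol}\mathbb H_i(\pi_n)$ tends to its supremum over all histories, which is finite. By the Blaschke selection theorem, we may assume that $\mathbb H_i(\pi_n)\to\mathbb H_i$ and $\mathbb Q_i(\pi_n)\to\mathbb Q_i$ in the Hausdorff metric. The RCI property passes to the limit because $\mathbb U_i$ is compact. So do the inclusions $\kappa^{-1}\mathbb X_i\subseteq\mathbb H_i\subseteq\mathbb X_i$.

Suppose that $\mathbb Q_i\not\subseteq\mathbb H_i$. Then, along a subsequence, there are extensions $\pi_n'$ of $\pi_n$ whose last values of $x_{[i]}$ converge to a point $z\notin\mathbb H_i$. Since $\mathbb H_i$ has nonempty interior,

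$$
\liminf_n\sum_j\operatorname{vol}\mathbb H_j(\pi_n')\ \ge\ \operatorname{vol}\operatorname{conv}(\mathbb H_i\cup\{z\})+\sum_{j\ne i}\operatorname{vol}\mathbb H_j\ >\ \sum_j\operatorname{vol}\mathbb H_j.
$$

The last sum is the supremum, which is a contradiction. This proves (13). ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof of (i)

The matrices $A_{ii}$ are nilpotent, so Assumption 1 holds.

Root each tree of the forest arbitrarily. If the edge between $j$ and its parent is a link leaving $j$, let $\ell_j^*$ be its port. Otherwise choose $\ell_j^*$ arbitrarily. For every $i$, all neighbors $j\in\mathcal N_i$ except possibly the parent of $i$ then satisfy $\ell_{ij}=\ell_j^*$.

For a subsystem $i$ of level $k$, use the feedback

$$
u_i(\ell,\tau q)=\begin{cases}p_i(\tau)&\text{if }\ell\ne\ell_i^*\text{ and }q\ne\sigma_{k+r+1},\\0&\text{otherwise.}\end{cases} \tag{14}
$$

Its mean over $(\ell,q)$ is $\theta p_i(\tau)$, so (11) gives $y_i^+=u_i$.

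Let $c_s=f_{\lambda_r}^s(1)/\kappa$. Then

$$
\kappa^{-1}=c_0\le c_1\le\dots\le c_{r+1}=1,\qquad c_{s+1}=\frac{\lambda_r}\Delta\big(c_s+(\Delta-1)c_0\big).
$$

For a word $\omega$, let $m_k(\omega)$ be the largest position $m$ with $\omega_m=\sigma_{k+m}$, and set $m_k(\omega)=0$ if there is none. Let $\mathbb P_i$ be the box defined by

$$
|p(\tau)|\le c_{r+1-m_k(\tau)},\qquad |y(\ell,\omega)|\le c_{r+1-m_k(\omega)},\qquad |y(\ell_i^*,\omega)|\le c_0.
$$

It satisfies $\kappa^{-1}\mathbb X_i\subseteq\mathbb P_i\subseteq\mathbb X_i$, and (14) is admissible on it.

Suppose that all present and past states lie in these boxes. A nonzero entry $y_i^+(\ell,\tau q)$ equals $p_i(\tau)$, and it has $\ell\neq\ell_i^*$ and $m_k(\tau q)=m_k(\tau)$. It therefore satisfies its bound.

Next, let $m=m_k(\tau)$. Then $m_{k-1}(\sigma_k\tau)=m+1$. In the sum that defines $p_i^+(\tau)$, one term is thus bounded by $c_{r-m}$ and all other terms by $c_0$. For all gains and delays in (2),

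$$
|p_i^+(\tau)|\le\frac{\lambda_r}\Delta\big(c_{r-m}+(\Delta-1)c_0\big)=c_{r+1-m}.
$$

By induction, the state never leaves $\prod_i\mathbb P_i$.

### C.2 Proof of (ii)

Let $R$ be the range of the scheme. We may assume that the scheme never rejects a request while a layered tree is assembled. By (10), we can choose $h\geq1$ with $\varepsilon(\theta\lambda_r/\lambda)^h>1$. Set

$$
\chi=(\Delta+D)^{2R+1},\qquad \bar n=(h+1)\chi,\qquad L=h+2R\bar n.
$$

**Step 1: a regular layered graph of large girth.** We construct a finite graph $G$ with levels $0:h$ and girth larger than $2L+1$. In it, each vertex of positive level has exactly $\Delta$ neighbors, and each vertex of level less than $h$ has exactly $D$ successors.

Start with level $k$ equal to $(1:D)^k\times(1:\Delta)^{h-k}$. Link a vertex of level $k$ to a vertex of level $k+1$ when they agree outside position $k+1$. This graph has the required degrees.

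Now replace a graph $(V,E)$ by its standard cover on $V\times\mathbb F_2^E$, in which $e=(j\to i)$ lifts to the links $(j,z)\to(i,z+1_e)$. Levels and degrees are preserved. A cycle in the cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. Repeating the operation gives $G$.

Number the links leaving each vertex by the ports $1:D$. Every choice of keys turns $G$ into a layered network, and every ball of radius $L$ in $G$ induces a layered tree.

**Step 2: the order of assembly.** Each vertex has fewer than $\chi$ other vertices within distance $2R$. By greedy coloring, split each level into $\chi$ classes in which all pairwise distances exceed $2R$. Plug in the subsystems level by level, and class by class within each level. This gives $\bar n$ *rounds*, independent of the keys. A rejected subsystem is simply left out.

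The *status* of a subsystem consists of its presence, its controller and its stored data. Fix any keys and any set $\mathcal B$ of vertices. Compare the run on $G$ with the run on the subnetwork $\mathcal B$ in the inherited order. We claim that:

> If $\mathcal B$ contains the ball of radius $2Rn$ around $i$, then $i$ has the same status in both runs after round $n$.

This is trivial for $n=0$. For the inductive step, note that distances in a subnetwork are at least those in $G$. If no member of round $n$ is within distance $R$ of $i$ in $G$, the status of $i$ changes in neither run. Otherwise there is exactly one such member $v$, and $v\in\mathcal B$. The subsystems within distance $R$ of $v$ are within distance $2R$ of $i$. By induction, their statuses agree after round $n-1$, and no other request of round $n$ affects them. The scheme therefore has the same input at $v$ in both runs and acts identically. This proves the claim.

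Take for $\mathcal B$ the ball of radius $L$ around any vertex. It is a layered tree, so that vertex is accepted. Hence no request is rejected in $G$, whatever the keys.

**Step 3: the choice of keys.** Consider the initial state with $p_i(\tau)=\varepsilon$ for all $i$ of level $0$ and all $\tau$, and with all other entries zero. In the final closed-loop system on $G$, let $\bar p_k$ be the mean of $p_i(\sigma_{k+1}\cdots\sigma_{k+r})$ at time $2k$ over the subsystems $i$ of level $k$. Thus $\bar p_0=\varepsilon$.

Choose $\sigma_1,\dots,\sigma_r$ arbitrarily. Let $k<h$ and suppose that $\sigma_1,\dots,\sigma_{k+r}$ have been chosen. These keys determine the run up to the end of level $\min\{k+r,h\}$. Any later request has level at least $k+r+1$. A walk from it with at most $r$ backward steps ends at level at least $k+1$.

The final controllers of levels $0:k$ are therefore already determined. So are the trajectories of these levels, since all signals flow toward higher levels.

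By (11), whatever the inputs, the mean of $y_j(\ell,\sigma_{k+1}\cdots\sigma_{k+r}\,q)$ at time $2k+1$ equals $\theta\bar p_k$. Here the mean is over all $j$ of level $k$, all $\ell$ and all $q$. Choose $\sigma_{k+r+1}$ to be a value of $q$ for which the mean over $(j,\ell)$ is at least $\theta\bar p_k$.

The pairs $(j,\ell)$ correspond bijectively to the links into level $k+1$, and each subsystem of that level receives $\Delta$ of them. The first line of (11) then gives

$$
\bar p_{k+1}\ge\frac{\theta\lambda_r}\lambda\,\bar p_k.
$$

After $h$ steps, choose the remaining keys arbitrarily. Then $\bar p_h>1$, so some subsystem $i^*$ of level $h$ violates its state constraint at time $2h$.

**Step 4: return to a tree.** Let $\mathcal B$ be the ball of radius $L$ around $i^*$. The trajectory of $i^*$ depends only on subsystems that have a directed path to it, and all of them are within distance $h$. By Step 2, they receive the same controllers in the run on $\mathcal B$. The same violation therefore occurs on the layered tree $\mathcal B$. ∎

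## Appendix D. Proof of Proposition 1

Let $\lambda'=\frac{1-\mu}{2\mu}\lambda>\lambda_r$, and take a network in $\mathfrak N_\mu(\kappa,\Delta,\lambda)$. Let $\mathbb Q_i$ be the S-hull of all points $\mu^{-t}x_{[i]}(t)$ along admissible closed-loop trajectories. Then $\kappa^{-1}\mathbb X_i\subseteq\mathbb Q_i\subseteq\mathbb X_i$.

Setting the gains at time $t$ to zero shows that admissible inputs steer $\mathbb Q_i$ into $\mu\mathbb Q_i$. Hence $\mathbb K_i=\mathbb Q_i$ verifies (5).

The input at time $t$ does not depend on the gains at time $t$. Take half the difference of the next states obtained with opposite gains. Using a single link at any time gives $\lambda A_{ij}\mathbb Q_j\subseteq\mu\mathbb Q_i$. Using all links into $i$ at time $0$ gives $\frac\lambda\kappa\mathbb W_i\subseteq\mu\mathbb Q_i$.

With $\lambda'$ in place of $\lambda$, every disturbance set in $\mathcal P_o$ is therefore contained in $(1-\mu)\mathbb Q_i$. So $\mathbb Q_i^o=\mathbb Q_i$ is a solution in every subnetwork, and the scheme of Section 4 with parameter $\lambda'$ serves the class.

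If $\lambda<\mu^2\lambda_r$, choose $D$ with $\mu^2\theta\lambda_r>\lambda$ and multiply both right-hand sides of (11) by $\mu$. Under (14) and without delays, $\mu^{-t}\mathbf x(t)$ obeys the original equations. Hence layered forests belong to $\mathfrak N_\mu(\kappa,\Delta,\lambda)$. The argument of Appendix C.2 applies with the growth factor $\mu^2\theta\lambda_r/\lambda>1$. ∎

## Appendix E. Proof of Proposition 3

Let $R$ be the range, and suppose that no request is rejected. Build a chain from its upstream end. It consists of $R+1$ relays, then $n$ blocks made of one amplifier followed by $r$ relays, and then $R+1$ further relays. Finally, close the chain into a ring with one more relay.

The closing relay is at distance larger than $R$ from every amplifier. Hence the controller of an amplifier is final as soon as its block is complete.

If the linearized closed-loop matrix of that amplifier is not Schur, the chain built so far is not asymptotically stable, and we are done. Otherwise, the static gains from $w_1$ to its two channels add up to $\kappa$, so one of them is at least $\kappa/2$. Choose $\Pi$ on the link leaving the block so that this channel becomes the first. On all other links, keep the channels.

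Open the linearized ring at the input $w_1$ of the first amplifier. The scalar loop transfer function $\Lambda(z)$ is strictly proper and has no poles in $|z|\ge1$. For large $n$,

$$
\Lambda(1)\ge\Big(\frac{\kappa}{2\lambda^{r+1}}\Big)^n\lambda^{-2R-3}>1.
$$

Hence $\Lambda(z_0)=1$ for some real $z_0>1$. This number is an eigenvalue of the linearized ring, whose origin is therefore unstable. ∎
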